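# How Many Small Errors Break Local Tangent Space Alignment?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perturbation bounds for local tangent space alignment (LTSA) measure the largest error in the observations. We ask how many observations must be in error for the algorithm to fail. The $n$ parameters cover a $d$-dimensional cube regularly, the number of neighbors is fixed, and each error is chosen adversarially but is at most a small fixed fraction of the neighborhood radius. On every such covering, the critical number of errors is bounded when $d=1$ and has order $\log n$ when $d=2$. When $d\ge3$, its smallest order over such coverings is $(\log n)^d$. This order is attained, in a sufficiently large fixed ambient dimension, whenever each patch has well-spread points of its own, and we give a nearest-neighbor example. With fewer errors, LTSA is accurate for every isometric mapping with bounded second derivatives. With more, its output on a flat manifold can be nearly uncorrelated with every true coordinate. We also determine how these numbers depend on the size of the errors.

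*Key words:* manifold learning, local tangent space alignment (LTSA), breakdown point, matrix perturbation analysis, lower bounds

## 1 Introduction

LTSA (Zhang and Zha, 2004) estimates parameters $x_j\in\mathbb R^d$ from observations $y_j=f(x_j)+\varepsilon_j$, $1\le j\le n$, where $f$ is an unknown isometric mapping. Huo and Smith (2006) regard its output as an invariant subspace. They bound the angle between this subspace and the true one by a multiple of $(\sigma/\tau+\tau)/\ell_{\min}$, provided that this quantity tends to zero. Here $\sigma$ bounds every error, $\tau$ is the neighborhood radius, and $\ell_{\min}$ is the spectral gap of the ideal alignment matrix.

That bound is the same whether one observation is in error or all of them are. One might expect a large improvement when errors are rare. Huo and Smith assume that each observation enters boundedly many neighborhoods, and that $\sigma/\tau$ is small. Hence $m$ errors change only $O(m)$ of the $n$ terms of the alignment matrix, and change each only slightly.

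We determine how far this improvement goes for regular coverings of a cube with a fixed number of neighbors. Suppose that $\delta=\sigma/\tau$ is small and that $\lambda=\sigma^2/\tau^3$ is large. Define

$$
m_*=\begin{cases}1+\tau\delta^{-4},& d=1,\\ \delta^{-4}+\log(1/\tau),& d=2,\\ (\delta^{-2}\log\lambda)^d,& d\ge3.\end{cases}\tag{1.1}
$$

For fixed $\delta$, these have orders $1$, $\log n$ and $(\log n)^d$. Our main result (Theorem 3.7) has two sides.

- LTSA tolerates $c\,m_*$ errors of size $\sigma$, wherever they are placed, together with errors of size $\tau^2$ in all other observations.
- On a flat manifold, $C\,m_*$ errors of size at most $\sigma$ can make every canonical correlation between the output and the true parameters small. For $d\le2$, this holds on every regular covering and needs one extra ambient dimension. For $d\ge3$, it holds on regular coverings with private points (Condition 2.4) and needs boundedly many extra dimensions.

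Thus LTSA can fail completely although every local principal component analysis is accurate and the *sum* of all the errors tends to zero. In our nearest-neighbor examples, the errors do not alter any neighborhood.

Two mechanisms are responsible. A *clamp* consists of $d$ displaced observations that penalize the gradient of the output at one place. A *trap* is a ball in which errors multiply the gradient by a factor $1\pm c\delta^2$ from each patch to the next. A trap of radius $t\tau$ creates an eigenvalue that is exponentially small in $\delta^2t$. Our upper bound shows that no other arrangement of errors is essentially more efficient.

Section 2 sets out the problem. Section 3 states the upper and lower bounds, and Section 4 gives examples. Sections 5 and 6 contain a discussion and a conclusion. The proofs are in the Appendix.

## 2 Problem Statement

We describe the model in Section 2.1, the algorithm in Section 2.2, and the measure of performance in Section 2.3.

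### 2.1 Model and Conditions

Fix $d\ge1$, $k\ge d+2$ and $K\ge1$. The letters $c,C$ denote positive constants that depend only on $d,k,K$. Let $\Omega=[0,1]^d$ and

$$y_j=f(x_j)+\varepsilon_j\in\mathbb R^D,\qquad x_j\in\Omega,\quad 1\le j\le n.$$

Throughout, $\sigma=\delta\tau$, $\lambda=\delta^2/\tau$ and $\tau\le\delta\le\delta_0$, where $\delta_0=\delta_0(d,k,K)$ is sufficiently small.

**Condition 2.1 (Isometric Mapping)** *The mapping $f:\Omega\to\mathbb R^D$ is $C^2$, its Jacobian $Df$ has orthonormal columns, and $|D^2f[v,w]|\le K|v||w|$.*

We call $f(x)=(x,0)$ the *flat* mapping.

Each index $i$ has a *patch* $P_i$, a set of $k$ indices containing $i$. Usually $P_i$ indexes the nearest neighbors of $y_i$, and different indices may have the same patch. Like Huo and Smith, we impose conditions on the covering that the algorithm actually uses.

A set of indices is *solid* if the matrix of its centered parameters has $d$th singular value at least $\tau/K$. Indices $i,i'$ are *adjacent* if $P_i\cap P_{i'}$ is solid and remains so after any one index is deleted.

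**Condition 2.2 (Regular Covering)**

*(a) We have $|x_j-x_i|\le\tau$ for $j\in P_i$. Every closed ball of radius $\tau$ centered in $\Omega$ contains at least one and at most $K$ of the $x_j$.*

*(b) Any $i,i'$ are joined by a path of adjacent indices of length at most $K(1+|x_i-x_{i'}|/\tau)$.*

It follows that $n\asymp\tau^{-d}$, that every patch is solid, and that every index lies in at most $K$ patches. Thus the requirements of Huo and Smith on neighborhood sizes, local tangent spaces and overuse of an observation are met.

**Condition 2.3 (Error Bound with Exceptions)** *We have $|\varepsilon_j|\le\sigma$ for all $j$, and $|\varepsilon_j|\le\tau^2$ for all but $m$ exceptional indices.*

The next condition is used only for the sharp lower bound when $d\ge3$.

**Condition 2.4 (Private Points)** *Each distinct patch contains a solid set of $d+1$ indices that belong to no other distinct patch.*

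### 2.2 LTSA

Let $W_i\subset\mathbb R^{P_i}$ be spanned by the constant vector and the $d$ leading right singular vectors of the centered matrix with columns $y_j$, $j\in P_i$. For $u\in\mathbb R^n$, put $r_i(u)=\operatorname{dist}(u|_{P_i},W_i)$. The alignment matrix $M$ is the symmetric matrix with $u^TMu=\sum_i r_i(u)^2$.

The output $\mathcal R(\widetilde X)$ is spanned by $d$ eigenvectors of $M$ on $\mathbf 1^\perp$ with smallest eigenvalues. Our results hold however ties are resolved. Write

$$\|u\|_n^2=\frac1n\sum_ju_j^2,\qquad \mathcal E(u)=\frac1{n\tau^4}\sum_ir_i(u)^2 .$$

By the min–max principle,

$$\mathcal E\le\Lambda\|\cdot\|_n^2\text{ on some subspace of dimension }d+1\ \Longrightarrow\ \mathcal E\le\Lambda\|\cdot\|_n^2\text{ on }\mathcal R(\widetilde X).\tag{2.1}$$

### 2.3 The Metric and More Notation

Let $\mathcal R(X)$ be spanned by the centered true coordinates, and let $\Theta$ be the matrix of canonical angles between $\mathcal R(X)$ and $\mathcal R(\widetilde X)$. A small value of $\|\sin\Theta\|_2$ means that all coordinates are recovered. A small value of $\|\cos\Theta\|_2$, the largest canonical correlation, means that none is. We also put

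$$N=\delta^{-4}\tau^{2-d}\quad(d\ne2),\qquad N=\delta^{-4}+\log(1/\tau)\quad(d=2).$$

Two facts about an affine function $L(x)=a+g\cdot x$ will be used often. Condition 2.2(a) gives $\|(L(x_j))_j\|_n\asymp|a|+|g|$. For a solid subset $S$ of a patch,

$$\tau|g|\le C\max_{j\in S}|L(x_j)|.\tag{2.2}$$

In particular, this maximum controls $|L|$ within distance $O(\tau)$ of $S$. Both facts survive moving each point by at most $\delta\tau$.

## 3 Perturbation Analysis

We treat the local step in Section 3.1 and the global step in Section 3.2. Section 3.3 constructs harmful errors and states the main theorem. Conditions 2.1–2.3 are assumed in Sections 3.1 and 3.2.

### 3.1 Local Coordinates

Put $x_j'=x_j+Df(x_j)^T\varepsilon_j$. Let $\theta_i=\delta^2$ if $P_i$ contains an exceptional index, and $\theta_i=\tau^2$ otherwise.

**Lemma 3.1** *There are vectors $\xi_{ij}\in\mathbb R^d$ with $|\xi_{ij}|\le C\theta_i\tau$ such that*

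$$W_i=\{(a+g\cdot(x_j'+\xi_{ij}))_{j\in P_i}:a\in\mathbb R,\ g\in\mathbb R^d\}.$$

*If $f$ is flat and all errors are orthogonal to $\mathbb R^d$, then $\xi_{ij}=0$ whenever $\varepsilon_j=0$.*

The proof is in Appendix A.1. By Taylor's theorem, a vector $u_j=\varphi(x'_j)$ with $\varphi\in C^2(\mathbb R^d)$ therefore satisfies

$$r_i(u)\le C\tau^2\sup_{B(x_i,2\tau)}|\nabla^2\varphi|+C\theta_i\tau|\nabla\varphi(x_i)|.\tag{3.1}$$

### 3.2 Global Alignment

Given $u\in\mathbb R^n$, let $(a_i,g_i)$ be the coefficients, in Lemma 3.1, of the projection of $u|_{P_i}$ onto $W_i$. Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. On $\Omega$ define

$$\chi_i(x)=\frac{\chi((x-x_i)/\tau)}{\sum_l\chi((x-x_l)/\tau)},\qquad G=\sum_i\chi_ig_i .$$

The field $G$ plays the role of the gradient of $u$.

Call $i$ *near* $x$ if $|x_i-x|\le\kappa\tau$, where $\kappa=\kappa(d,k,K)$ is a sufficiently large constant. Choose a constant $\kappa'\ge\kappa$ so that the paths of Condition 2.2(b) between indices near $x$ stay in $B(x,\kappa'\tau)$. Set

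$$\rho(x)=\tau^{-2}\max_{|x_i-x|\le\kappa'\tau}r_i(u),\qquad V(x)=\tau^{-1}\max_{|x_i-x|\le\kappa'\tau}\theta_i .$$

Norms of functions are taken over $\Omega$ unless indicated. Condition 2.2(a) gives

$$\|\rho\|_2^2\le C\mathcal E(u),\qquad V\le\tau+\lambda1_E\quad\text{for a set }E\subset\Omega\text{ with }|E|\le Cm/n.\tag{3.2}$$

**Lemma 3.2** *(i) If $i$ is near $x\in\Omega$, then*

$$\tau^{-1}|g_i-G(x)|+|\nabla G(x)|\le C\big(\rho(x)+V(x)|G(x)|\big).\tag{3.3}$$

*(ii) Suppose that $f$ is flat, all errors are orthogonal to $\mathbb R^d$, and each $P_i$ with $|x_i-x|\le\kappa'\tau$ has at most one nonzero error. Then (3.3) holds at $x$ without the term $V|G|$.*

*(iii) For every cube $Q\subset\Omega$ of side at least $1/2$ and every $g\in\mathbb R^d$,*

$$\min_b\frac1n\sum_{x_j\in Q}(u_j-b-g\cdot x_j')^2\le C\int_Q\big(|G-g|^2+\tau^2\rho^2+\tau^2V^2|G|^2\big).\tag{3.4}$$

Inequality (3.3) permits exponential growth of $G$ inside $E$. The next lemma shows that the exponent is governed by $|E|^{1/d}$, whatever the shape of $E$.

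**Lemma 3.3** *For $d\ge2$,*

$$\|G\|_{L^2(E)}\le C\exp\big(C\lambda|E|^{1/d}\big)\Big(|E|^{1/2}\|G\|_2+|E|^{1/(2d)}\|\rho\|_2\Big).$$

**Theorem 3.4** *There are constants $c,C$ with the following property. Assume Conditions 2.1–2.3. If $d\ge2$ and $m\ge1$, assume also that*

$$\delta^2m^{1/d}\le c\log(en/m).\tag{3.5}$$

*Then*

$$\|\sin\Theta\|_2\le C\big(\tau+\sqrt{m/N}\big).$$

These three results are proved in Appendices A.2–A.4. The constants do not depend on $D$, and no spectral gap is assumed.

### 3.3 Lower Bounds

In the next two lemmas, $f$ is flat and Condition 2.2 holds. To *lift* an observation is to give it an error equal to $\sigma$ times the $(d+1)$st coordinate vector.

**Lemma 3.5 (Clamps)** *Let a cube $Q\subset\Omega$ be divided into $q^d$ cells of side $s\ge C\tau$. One can choose $d$ sample points in each cell, at least $2\tau$ from its boundary and no two in a common patch, with the following property. If these observations are lifted, and all other nonzero errors are orthogonal to $\mathbb R^d$, of norm at most $\sigma$, and farther than $(\kappa'+1)\tau$ from $Q$, then for every $u$,*

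$$\int_Q|G|^2\le C(s^dN+s^2)\,\mathcal E(u).$$

For a patch $P$, let $U_P\subset\mathbb R^P$ be spanned by its centered true coordinates.

**Lemma 3.6 (Steering)** *There are constants $c_1,D_0$ such that the following holds under Condition 2.4 when $D\ge D_0$. Let $\mathcal P$ be a family of distinct patches. For $P\in\mathcal P$, let $p_P\in\mathbb R^P$ be a nonzero centered vector with $\operatorname{dist}(p_P,U_P)\le c_1\delta^2|p_P|$. Then there are errors, orthogonal to $\mathbb R^d$, of norm at most $\sigma$ and zero outside $\bigcup\mathcal P$, such that $p_P\in W_i$ whenever $P_i=P\in\mathcal P$.*

The proofs are in Appendices A.5 and A.6.

**Theorem 3.7 (Main Theorem)** *For $0<\gamma<1$ there are positive constants $c_\gamma,C_\gamma$, depending only on $\gamma,d,k,K$, such that the following statements hold under Condition 2.2 whenever $\delta\le\delta_0$ and $\lambda\ge C_\gamma$.*

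1. *If Conditions 2.1 and 2.3 hold with $m\le c_\gamma m_*$, then $\|\sin\Theta\|_2\le\gamma$.*
2. *Let $f$ be flat and $D\ge d+1$. There are errors of norm at most $\sigma$, at most $C_\gamma(1+N)$ of them nonzero, for which $\|\cos\Theta\|_2\le\gamma$. When $d\le2$, we have $1+N\asymp m_*$.*
3. *Let $d\ge3$, let $f$ be flat with $D\ge D_0$, and assume Condition 2.4. There are errors of norm at most $\sigma$, at most $Cm_*$ of them nonzero, for which*
$$\|\cos\Theta\|_2\le C\sqrt{(\log\lambda)/\lambda}\le\gamma .$$

The proof is in Appendix A.7. Some lower bound on $\lambda$ is necessary: by Theorem 3.4 with $m=n$, no number of errors causes failure when $\lambda\to0$.

For $d\ge3$, fixed $\delta$ and the coverings of part 3, the transition is abrupt. With $c(\log n)^d$ errors, $\|\sin\Theta\|_2$ is at most a negative power of $n$. With a constant times as many, $\|\cos\Theta\|_2$ can be at most a negative power of $n$.

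## 4 Examples

In each example, $\tau$ is a suitable constant multiple of the lattice spacing, and $\delta$ is sufficiently small.

**The grid.** Take a grid of spacing $h$ in $\Omega$. Let $k$ be the number of integer points in the closed ball of radius $r\ge2\sqrt d$ about the origin. Use the $k$ nearest neighbors, with ties broken by index. Each patch contains all grid points within $rh$ of its center. The patches of two neighboring grid points therefore share a block of $3^d$ points, and Condition 2.2 holds.

The errors in part 2 of Theorem 3.7 are lifts, and they do not change the nearest-neighbor sets. A patch containing a lifted point is a full lattice ball, so there is a gap between its radius and the next distance. For any other patch, lifting only moves nonmembers farther away. Thus, for fixed $\delta$, ordinary LTSA on a planar grid in $\mathbb R^3$ is broken by lifting $O(\log n)$ points.

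**Nearest neighbors with private points.** Fix a set $\Sigma\subset B(0,0.01)$ of $d+2$ points, any $d+1$ of which are affinely independent. For $z\in\{1,\dots,q\}^d$, form a *hub* from the translates of $\Sigma$ to the $2d+1$ sites $z$ and $z\pm e_a/8$, where $e_1,\dots,e_d$ are the coordinate vectors. Within $0.01$ of the midpoint of each pair of neighboring hubs, place a *link* of $(2d-1)(d+2)$ points that includes a translate of $\Sigma$. Take $k=(2d+1)(d+2)$.

A hub point is within $0.27$ of its whole hub and at least $0.355$ from every other point. Its patch is therefore its hub. A link point is within $0.395$ of its link and of the two facing copies of $\Sigma$, and at least $0.48$ from every other point. These $k$ points form its patch.

Neighboring hub and link patches share a copy of $\Sigma$. The links and the central copies in the hubs are private. After scaling by $1/(q+1)$, Conditions 2.2 and 2.4 hold. For the flat mapping, no errors of norm at most $\delta\tau$ can change the nearest-neighbor sets.

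**Overlapping blocks.** Cover the grid $\{0,\dots,5q+2\}^d$ by the blocks $5z+\{0,\dots,7\}^d$, $z\in\{0,\dots,q-1\}^d$, and give each point one block containing it as its patch. Neighboring blocks share three layers, and the sets $5z+\{3,4\}^d$ are private. After scaling, Conditions 2.2 and 2.4 hold again.

## 5 Discussion

We list what remains open in Section 5.1 and compare with earlier results in Section 5.2.

### 5.1 Open Questions

For $d\ge3$ without Condition 2.4, we only locate the critical number between $c_\gamma m_*$ and $C_\gamma N$. For fixed $\delta$, these have orders $(\log n)^d$ and $n^{1-2/d}$. In particular, we do not know the answer for the nearest-neighbor covering of the three-dimensional grid.

Our errors are adversarial, and the corresponding question for randomly placed errors is not treated. Condition 2.2 also excludes independent random samples with fixed $k$. An extension to random samples would require following the constants as $k$ grows.

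### 5.2 Relation with Existing Works

The closest results are the bound of Huo and Smith (2006) and its sequel by Smith, Huo and Zha (2008), who derive a rate in a special case. Applying (3.1) to flat, noiseless data and quadratic functions shows that $\ell_{\min}\le C\tau^4$ on a regular covering. The Huo–Smith bound therefore cannot establish consistency once a single error has order $\tau^5$. Theorem 3.4 allows $o(m_*)$ errors of size $\delta\tau$ with $\delta$ fixed.

Our examples violate the gap condition of Huo and Smith, so they do not contradict that theorem. They can satisfy its conditions on smoothness, neighborhoods, overuse and error size, including $\sigma/\tau\to0$. For instance, $\delta=1/\log\log n$ gives failure with at most $(\log n)^{d+1}$ nonzero errors for large $n$.

The null space and spectral gap of alignment matrices were studied by Ye, Zha and Li (2007), Li, Li and Ye (2007), and Zha and Zhang (2009). Ting and Jordan (2018) identify the fourth-order operator behind LTSA. Goldberg et al. (2008) show that LTSA can fail on elongated domains when the whole sample is noisy and the neighborhoods do not shrink. Sensitivity of locally linear embedding to outliers motivated the robust versions of Hadid and Pietikäinen (2003) and Chang and Yeung (2006). We know of no earlier determination of the number of small errors that LTSA tolerates.

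That number is a version of the breakdown point of Donoho and Huber (1983), with the size of the contamination restricted. Hubert, Raymaekers and Rousseeuw (2026) discuss a similar definition for principal components in terms of subspace angles.

Several of our tools are borrowed. Local error estimates for LTSA go back to Zhang and Zha (2004). Clamps are a discrete form of the capacity effect of small obstacles (Rauch and Taylor, 1975; Cioranescu and Murat, 1982). Traps imitate the exponentially small eigenvalues of a diffusion in a potential well (Freidlin and Wentzell, 1984). Appendix A.4 uses a simple form of the ball construction of Sandier (1998) and Jerrard (1999). The diagonal shift in Appendix A.6 is the additive constant of multidimensional scaling (Lingoes, 1971).

## 6 Conclusion

For regular coverings with a fixed number of neighbors, the worst-case number of small errors that LTSA tolerates is given by (1.1), up to constant factors. A uniform error bound can thus be relaxed, but for errors comparable to the neighborhood radius it can be relaxed at only polylogarithmically many observations. Limiting the number of patches that use an observation does not prevent a very small group of observations from controlling the output.

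## A Proofs

### A.1 Proof of Lemma 3.1

Put $J=Df(x_i)$ and $\nu=\sqrt{\theta_i}\ge\tau$. All errors on $P_i$ have norm at most $\nu\tau$. Write $y_j-f(x_i)=Jt_j+w_j$ with $J^Tw_j=0$. Then $|w_j|\le C\nu\tau$.

Differentiating $\partial_af\cdot\partial_bf=1_{a=b}$ shows that $\partial_c\partial_af\cdot\partial_bf$ is antisymmetric in $a,b$. It is also symmetric in $c,a$, so it vanishes. Hence $J^TD^2f(x)=(J-Df(x))^TD^2f(x)=O(\tau)$ between $x_i$ and $x_j$. Also $J^T\varepsilon_j=Df(x_j)^T\varepsilon_j+O(\nu\tau^2)$. Consequently,

$$t_j=x_j'-x_i+O(\nu^2\tau).$$

The centered data matrix is $Y=JT+Z$, where $T$ and $Z$ have the centered $t_j$ and $w_j$ as columns. The $d$th singular value of $T$, and hence of $Y$, is at least $c\tau$. The next singular value of $Y$ is at most $\|Z\|\le C\nu\tau$.

A unit vector in the leading left singular space has the form $Yv$ with $|v|\le C/\tau$. Its normal component $Zv$ is thus $O(\nu)$. This space is therefore a graph $\{Jg+Hg:g\in\mathbb R^d\}$ with $J^TH=0$ and $\|H\|\le C\nu$.

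The leading right singular space is the image of this graph under $Y^T$. It consists of the centered vectors $(g\cdot(t_j+H^Tw_j))_j$. Take

$$\xi_{ij}=t_j-(x_j'-x_i)+H^Tw_j.$$

In the flat case with normal errors, this equals $H^T\varepsilon_j$. ∎

### A.2 Proof of Lemma 3.2

Put $L_i(x)=a_i+g_i\cdot x$ and $r_i=r_i(u)$. For $j\in P_i$,

$$|u_j-L_i(x_j')-g_i\cdot\xi_{ij}|\le r_i.\tag{A.1}$$

For adjacent $i,i'$, apply (2.2) to $L_i-L_{i'}$ on the overlap. This gives

$$|g_i-g_{i'}|\le C(r_i+r_{i'})/\tau+C(\theta_i|g_i|+\theta_{i'}|g_{i'}|).\tag{A.2}$$

Fix $x$ and an index $o$ with $|x_o-x|\le\tau$. Consider a path of bounded length from $o$ to an index near $x$. Since $\theta_i\le\delta^2$ is small, (A.2) gives $|g_{i'}|\le2|g_i|+C\tau\rho(x)$ at each step. All slopes on the path are thus at most $C(|g_o|+\tau\rho(x))$. Summing (A.2) along the path yields

$$|g_i-g_o|\le C\tau\big(\rho(x)+V(x)|g_o|\big)\qquad(i\text{ near }x).$$

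The same bound holds for $G(x)-g_o=\sum_i\chi_i(x)(g_i-g_o)$ and for $\tau\nabla G(x)=\tau\sum_i(g_i-g_o)\otimes\nabla\chi_i(x)$. As $\tau V\le\delta^2$, it follows that $|g_o|\le2|G(x)|+C\tau\rho(x)$. This proves (i).

For (ii), delete from each overlap the index with nonzero error, if there is one. The remaining set is solid, and $\xi_{ij}=\xi_{i'j}=0$ on it. Thus (A.2) holds without its last term, and the same argument applies.

For (iii), let $v_j=u_j-g\cdot x'_j$. Let $\omega(x)$ be the largest oscillation of $v$ on a patch $P_i$ with $i$ near $x$. By (A.1) and (i),

$$\omega\le C\tau\big(|G-g|+\tau\rho+\tau V|G|\big).$$

Put $\hat v=\sum_i\chi_iv_i$. For $\kappa$ large, any two indices within $2\tau$ of $x$ are joined by a path of boundedly many indices near $x$, and consecutive patches intersect. Hence

$$|\hat v(x)-v_j|+\tau|\nabla\hat v(x)|\le C\omega(x)\qquad\text{when }|x-x_j|\le\tau.$$

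The sets $B(x_j,\tau)\cap Q$ with $x_j\in Q$ have volume at least $c/n$ and bounded overlap. Integrate over them and apply the Poincaré inequality to $\hat v$ on $Q$. This bounds the left side of (3.4) by $C\tau^{-2}\int_Q\omega^2$. ∎

### A.3 Proof of Lemma 3.3

For $w\ge0$, let $Iw(x)=\int_\Omega w(z)|x-z|^{1-d}\,dz$. Polar coordinates about $x$ give

$$\int_\Omega\Big(\int_{[x,y]}w\,ds\Big)dy\le C\,Iw(x).\tag{A.3}$$

We have $I1\le C$. Comparison of $E$ with a ball of equal volume gives $I1_E\le C|E|^{1/d}$.

Fix $x$. By (3.2), (A.3) and Markov's inequality, the set of $y\in\Omega$ with

$$\int_{[x,y]}V\,ds\le C(1+\lambda|E|^{1/d})$$

has volume at least $1/2$. For such $y$, (3.3) and Gronwall's inequality give

$$|G(x)|\le Ce^{C\lambda|E|^{1/d}}\Big(|G(y)|+\int_{[x,y]}\rho\,ds\Big).$$

Averaging over these $y$ and using (A.3) again, we obtain

$$|G(x)|\le Ce^{C\lambda|E|^{1/d}}\big(\|G\|_2+I\rho(x)\big).$$

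Finally, $(I\rho)^2\le C\,I(\rho^2)$ by the Cauchy–Schwarz inequality. Therefore

$$\int_E(I\rho)^2\le C\int_\Omega\rho^2\,I1_E\le C|E|^{1/d}\|\rho\|_2^2,$$

which completes the proof. ∎

### A.4 Proof of Theorem 3.4

Put $\zeta=\tau+\sqrt{m/N}$. We may assume that $\zeta$ is below a small constant, since otherwise the claim is trivial.

*Step 1: the output has small energy.* We show that

$$\mathcal E(u)\le C\zeta^2\|u\|_n^2\qquad(u\in\mathcal R(\widetilde X)).\tag{A.4}$$

At most $Km$ patches contain an exceptional index. By (3.1), the vector $(a+g\cdot x_j')_j$ has energy at most $C(\tau^2+m\delta^4\tau^{d-2})|g|^2$. Together with (2.1), this proves (A.4) unless $d=2$ and $\delta^{-4}<\log(1/\tau)$.

In that case $N\asymp\log(1/\tau)$. Put $S=\lfloor\frac1{10}\log(1/\tau)\rfloor$. Since $\zeta$ is small, $m\le S$. Start with the disks of common radius $r=2\tau$ about the exceptional points, and repeat the following for $s=1,\dots,S$:

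- While two centers are within $4r$, delete one of them and replace $r$ by $5r$.
- Record the set of centers $Z_s$ and the radius $R_s=r$. Then double $r$.

At every operation, each old disk is contained in a new disk. The disks $B(z,2R_s)$, $z\in Z_s$, are disjoint. It follows that all the annuli $\{R_s<|x-z|<2R_s\}$, $z\in Z_s$, $s\le S$, are pairwise disjoint. There are at most $mS$ of them, and $R_s\le2\tau\,5^m2^S\le\sqrt\tau$. Define

$$\varphi_g(x)=g\cdot x-\frac1S\sum_{s=1}^S\sum_{z\in Z_s}\chi\Big(\frac{x-z}{R_s}\Big)\,g\cdot(x-z).$$

Then $|\varphi_g-g\cdot x|\le2\sqrt\tau|g|$ and $|\nabla\varphi_g|\le C|g|$. The gradient vanishes on the initial disks, hence at every $x_i$ whose patch contains an exceptional index.

The Hessian vanishes off the annuli, and is at most $C|g|/(SR_s)$ on an annulus of generation $s$. Such an annulus meets at most $CR_s^2/\tau^2$ of the balls $B(x_i,2\tau)$. By (3.1), the vector $(a+\varphi_g(x'_j))_j$ has energy at most $C(m/S+\tau^2)|g|^2$. Its norm is at least $c(|a|+|g|)$. Again (2.1) gives (A.4).

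*Step 2: the gradient field is nearly constant.* Take $u\in\mathcal R(\widetilde X)$ with $\|u\|_n=1$, so that $\|\rho\|_2\le C\zeta$. Let $\bar g$ be the mean of $G$, and put

$$\Delta=\|G-\bar g\|_2+\tau\|\rho\|_2+\tau\|VG\|_2.$$

We claim that

$$\Delta\le C\zeta(1+\|G\|_2).\tag{A.5}$$

If $m=0$, then $V=\tau$, and the claim follows from (3.3) and the Poincaré inequality. Let $m\ge1$.

If $d=1$, then $\|V\|_2\le C\zeta$ and $\tau V\le\delta^2\le\zeta$. The claim follows from

$$\|G-\bar g\|_2\le\|G'\|_1\le C(\|\rho\|_2+\|V\|_2\|G\|_2).$$

If $d\ge2$, put $\mu=m/n$ and $R=\delta^2m^{1/d}$. Then $\lambda|E|^{1/d}\le CR$ and $\tau\lambda\le R$. The Sobolev–Poincaré inequality states that $\|G-\bar g\|_2\le C\|\nabla G\|_p$ for $1/p=1/2+1/d$. Combining it with (3.3) and Hölder's inequality gives

$$\Delta\le C\big(\|\rho\|_2+\tau\|G\|_2+R\|G\|_{L^2(E)}\big).$$

If the constant in (3.5) is small enough, then

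$$Re^{CR}\le\min(R,1)e^{(C+1)R}\le\min(R,1)(e/\mu)^{1/(2d)}.$$

Lemma 3.3 now yields

$$R\|G\|_{L^2(E)}\le C\|\rho\|_2+C\min(R,1)\,\mu^{1/2-1/(2d)}\|G\|_2 .$$

The last coefficient is at most $C\sqrt{m/N}$. For $d\ge3$, this holds because $\sqrt{m/N}\asymp R\mu^{1/2-1/d}$ and $\mu\le1$. For $d=2$, its square is at most

$$C\min(m\delta^4,\tau\sqrt m)\le C\min\big(m\delta^4,\ m/\log(1/\tau)\big)\le Cm/N.$$

This proves (A.5).

*Step 3: conclusion.* By (3.4), $\|u-b-\bar g\cdot x'\|_n\le C\Delta$ for some $b$. Thus $|\bar g|\le C(1+\Delta)$ and $\|G\|_2\le C(1+\Delta)$. Since $\zeta$ is small, (A.5) implies $\Delta\le C\zeta$. Replacing $x_j'$ by $x_j$ costs at most $C\tau$. As $u\perp\mathbf 1$, its distance from $\mathcal R(X)$ is at most $C\zeta$. ∎

### A.5 Proof of Lemma 3.5

*Step 1: the effect of one lift.* Let $\bar x_i$ be the mean of the parameters in $P_i$, and put

$$\Sigma_i=\sum_{l\in P_i}(x_l-\bar x_i)(x_l-\bar x_i)^T,\qquad\beta_i(x)=\tau\Sigma_i^{-1}(x-\bar x_i).$$

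The eigenvalues of $\Sigma_i$ lie between $\tau^2/K^2$ and $k\tau^2$. Suppose that $j$ is lifted and is the only index of $P_i$ with nonzero error. With $v=x_j-\bar x_i$, the scatter matrix of the patch is

$$\begin{pmatrix}\Sigma_i&\sigma v\\ \sigma v^T&\sigma^2(1-1/k)\end{pmatrix}.$$

By Appendix A.1, its leading eigenspace is a graph $\{(g,h\cdot g)\}$ with $|h|\le C\delta$, and $\xi_{ij}=\sigma h$. Invariance of the graph means that

$$\sigma v+\sigma^2(1-1/k)h=\Sigma_ih+\sigma(h\cdot v)h.$$

Hence $h=\sigma\Sigma_i^{-1}v+O(\delta^3)$, and

$$\xi_{ij}=\delta^2\tau\big(\beta_i(x_j)+O(\delta^2)\big).\tag{A.6}$$

*Step 2: some adjacent patches disagree.* Let $B(z,5\tau)\subset\Omega$ and $|g|=1$. We claim that within $C\tau$ of $z$ there are adjacent $i,i'$ and $j\in P_i\cap P_{i'}$ with

$$|g\cdot(\beta_i(x_j)-\beta_{i'}(x_j))|\ge c.\tag{A.7}$$

Choose $i_0$ with $|x_{i_0}-z|\le\tau$. The affine function $g\cdot\beta_{i_0}$ has a gradient of length at least $1/(k\tau)$. Let $e$ be its direction, and choose $i_1$ with $|x_{i_1}-z-5\tau e|\le\tau$. Then $e\cdot(\bar x_{i_1}-\bar x_{i_0})\ge\tau$, so

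$$g\cdot\beta_{i_0}(\bar x_{i_1})\ge1/k,\qquad g\cdot\beta_{i_1}(\bar x_{i_1})=0.$$

On a path of bounded length from $i_0$ to $i_1$, some adjacent pair therefore has $|g\cdot(\beta_i-\beta_{i'})(\bar x_{i_1})|\ge c$. Since their overlap is solid, (2.2) gives (A.7).

Apply this claim $d$ times in each cell, at locations a large constant multiple of $\tau$ apart and within $C\tau$ of the center. Let $w_a=\beta_i(x_j)-\beta_{i'}(x_j)$ be the vector obtained the $a$th time, and choose the $a$th direction $g$ orthogonal to $w_1,\dots,w_{a-1}$. Then $|w_a|\le C$ and $|\det(w_1,\dots,w_d)|\ge c$. Hence

$$\max_a|w_a\cdot g|\ge c|g|\qquad(g\in\mathbb R^d).\tag{A.8}$$

Lift the $d$ indices $j$ so obtained. All distances in this construction are bounded by $\tau$ times a constant depending only on $d,k,K$. The required separation therefore holds for $s\ge C\tau$. For $\kappa$ large, all the indices involved are near every point of the cube $Q_0$ of side $\tau$ at the center of the cell.

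*Step 3: the gradient is penalized.* Let $x\in Q_0$ and take one of the triples $(i,i',j)$. By (A.1), $|L_i-L_{i'}|\le r_i+r_{i'}$ on the solid set $(P_i\cap P_{i'})\setminus\{j\}$. Hence $|L_i(x_j)-L_{i'}(x_j)|\le C\tau^2\rho(x)$. Applying (A.1) at $j$ gives

$$|g_i\cdot\xi_{ij}-g_{i'}\cdot\xi_{i'j}|\le C\tau^2\rho(x).$$

By Lemma 3.2(ii), both slopes equal $G(x)+O(\tau\rho(x))$. So (A.6) implies

$$\delta^2\tau|w_a\cdot G(x)|\le C\tau^2\rho(x)+C\delta^4\tau|G(x)|.$$

With (A.8) and $\delta$ small, we obtain $|G|\le C\rho/\lambda$ on $Q_0$.

*Step 4: from the center to the cell.* Let $Q_1$ be the cell and $z$ its center, and write $G_{Q_0},G_{Q_1}$ for averages. Step 3 gives

$$|G_{Q_0}|^2\le C\delta^{-4}\tau^{2-d}\int_{Q_1}\rho^2 .$$

On a cube we have $|G(x)-G_{Q_1}|\le C\int_{Q_1}|\nabla G(y)||x-y|^{1-d}dy$ (Gilbarg and Trudinger, 1983, Lemma 7.16). Average this over $x\in Q_0$, and use $|\nabla G|\le C\rho$ and the Cauchy–Schwarz inequality:

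$$|G_{Q_0}-G_{Q_1}|^2\le C\int_{Q_1}(\tau+|y-z|)^{2-2d}dy\int_{Q_1}\rho^2 .$$

The first integral is at most $Cs$ for $d=1$, $C\log(1/\tau)$ for $d=2$, and $C\tau^{2-d}$ for $d\ge3$. Together with the Poincaré inequality on $Q_1$, these bounds give

$$\int_{Q_1}|G|^2\le C(s^dN+s^2)\int_{Q_1}\rho^2.$$

Sum over the cells and use (3.2). ∎

### A.6 Proof of Lemma 3.6

*Step 1: one patch.* Fix $P\in\mathcal P$. Let $T$ be its private solid set and $S=P\setminus T$. Rotate $U_P$ in the plane spanned by $p_P$ and its projection onto $U_P$, to obtain a $d$-dimensional space $U\perp\mathbf1$ containing $p_P$. Let $\Pi_0$ and $\Pi$ be the orthogonal projections onto $\operatorname{span}(\mathbf 1)\oplus U_P$ and $\operatorname{span}(\mathbf 1)\oplus U$. Then $\|\Pi-\Pi_0\|\le c_1\delta^2$.

Let $\Gamma$ be the Gram matrix of the centered parameters of $P$, and put $F=\Gamma-\Pi\Gamma\Pi$. Since $\Gamma=\Pi_0\Gamma\Pi_0$ and $\|\Gamma\|\le k\tau^2$, we have $\|F\|\le2kc_1\sigma^2$.

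By (2.2), restriction to $T$ is an isomorphism from the range of $\Pi_0$ onto $\mathbb R^T$, with bounded inverse. The same is then true for $\Pi$. In the block order $(T,S)$, the range of $\Pi$ is thus $\{(v,Zv):v\in\mathbb R^T\}$ with $\|Z\|\le C$. Define

$$B=\begin{pmatrix}-Z^T\\ I\end{pmatrix},\qquad A_P=BF_{SS}B^T-F .$$

Then $\Pi B=0$, the $S\times S$ block of $A_P$ vanishes, and $\|A_P\|\le Cc_1\sigma^2$. Moreover,

$$\Gamma+A_P=\Pi\Gamma\Pi+BF_{SS}B^T .$$

This matrix annihilates $\mathbf 1$. It preserves $U$, where its eigenvalues are at least $c\tau^2$. It also preserves the kernel of $\Pi$, where its norm is at most $Cc_1\sigma^2$.

Suppose that the errors on $P$ are orthogonal to $\mathbb R^d$ and have Gram matrix $\frac12\sigma^2I+A_P$. The Gram matrix of the centered observations is then

$$\Gamma+A_P+\tfrac12\sigma^2(I-\mathbf 1\mathbf 1^T/k).$$

Its leading $d$-dimensional eigenspace is $U$, as required.

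*Step 2: all patches at once.* Extend each $A_P$ by zero and let $A=\sum_{P\in\mathcal P}A_P$. Every nonzero entry of $A_P$ has an index private to $P$. Hence the $P\times P$ block of $A$ is exactly $A_P$. Each index lies in boundedly many patches, so a small enough $c_1$ ensures that $\sum_l|A_{jl}|\le\sigma^2/2$ for all $j$.

Call an *item* either a singleton $\{j\}\subset\bigcup\mathcal P$ or a pair $\{j,l\}$ with $A_{jl}\neq0$. Two items conflict if some patch meets both. The conflict graph has bounded degree. We can therefore assign one of boundedly many normal coordinates to each item, so that conflicting items receive different coordinates.

In the coordinate of a pair $\{j,l\}$, give $\varepsilon_j$ and $\varepsilon_l$ entries of magnitude $|A_{jl}|^{1/2}$ whose product is $A_{jl}$. In the coordinate of a singleton $\{j\}$, give $\varepsilon_j$ the entry

$$\Big(\tfrac12\sigma^2+A_{jj}-\sum_{l\ne j}|A_{jl}|\Big)^{1/2}.$$

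Set all other entries to zero. Then $|\varepsilon_j|^2=\frac12\sigma^2+A_{jj}\le\sigma^2$ on $\bigcup\mathcal P$, and $\varepsilon_j\cdot\varepsilon_l=A_{jl}$ for distinct $j,l$ in a common patch. Step 1 applies to every $P\in\mathcal P$. ∎

### A.7 Proof of Theorem 3.7

Since $\tau\le1/\lambda$, taking $C_\gamma$ large makes $\tau$ as small as needed.

**Part 1.** We apply Theorem 3.4. The case $m=0$ is immediate, so let $m\ge1$ and $c_\gamma\le1/2$.

For $d=1$, the inequality $1\le m\le c_\gamma(1+N)$ forces $N\ge1$. Hence $m/N\le2c_\gamma$.

For $d=2$, we have $m/N\le c_\gamma$, and it remains to check (3.5). If $\delta^{-4}\ge\log(1/\tau)$, its left side is at most $\sqrt{2c_\gamma}$. Otherwise $m\le\log(1/\tau)$, so its left side is at most $\sqrt{\log(1/\tau)}$, while $\log(en/m)\ge\log(1/\tau)$. Thus (3.5) holds in both cases.

For $d\ge3$, we have $\delta^2m^{1/d}\le c_\gamma^{1/d}\log\lambda$ and $m/n\le C(\lambda^{-1}\log\lambda)^d\le1/\lambda$. So (3.5) holds for small $c_\gamma$. Finally, $m/N\le\lambda^{2-d}(\log\lambda)^d$, which is small.

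**A reduction for parts 2 and 3.** For $\tau\le\eta\le1/2$, put

$$\Omega'=[0,1-\eta]^d,\qquad\Omega''=[1-\eta/2,1]^d.$$

Suppose that every $u\in\mathcal R(\widetilde X)$ with $\|u\|_n=1$ satisfies

$$\int_{\Omega'}|G|^2+\tau^2\mathcal E(u)\le\eta .\tag{A.9}$$

By (3.4) with $g=0$, there is a number $b$ with $n^{-1}\sum_{x_j\in\Omega'}(u_j-b)^2\le C\eta$. Since $\Omega'$ contains a fixed positive fraction of the sample, $|b|\le C$.

A vector $v\in\mathcal R(X)$ with $\|v\|_n=1$ is centered and has bounded entries. At most $C\eta n$ points lie outside $\Omega'$. Splitting the sum according to membership in $\Omega'$ gives

$$\Big|\frac1n\sum_ju_jv_j\Big|=\Big|\frac1n\sum_j(u_j-b)v_j\Big|\le C\sqrt\eta .$$

Thus (A.9) implies $\|\cos\Theta\|_2\le C\sqrt\eta$.

**Part 2.** Fix $\eta=c\gamma^2$. Apply Lemma 3.5 to $Q=\Omega'$ with $q=\lceil q_0(1+N)^{1/d}\rceil$, where $q_0$ will depend only on $\gamma,d,k,K$. The requirement $s\ge C\tau$ holds for large $\lambda$, because

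$$\tau^d(1+N)\le\tau+\lambda^{-2}+\tau^2\log(1/\tau).$$

Choose $d$ fixed smooth bump functions with disjoint supports in $\Omega''$. They vanish around every patch that contains a lifted point. Apply (3.1) and (2.1) to their span together with the constants. This gives $\mathcal E(u)\le C_\eta$ for unit vectors $u\in\mathcal R(\widetilde X)$, with $C_\eta$ independent of $q_0$. By Lemma 3.5,

$$\int_{\Omega'}|G|^2\le C\,C_\eta(q_0^{-d}+q_0^{-2}).$$

Taking first $q_0$ and then $C_\gamma$ large proves (A.9). The number of errors is $dq^d\le C_\gamma(1+N)$.

**Part 3.** Put

$$t_0=(d+3)\log\lambda,\qquad\ell=C_0/\lambda,\qquad\eta=12d\,t_0\ell,$$

where $C_0\ge1$ is a large constant. Then $\tau/\ell=\delta^2/C_0$. For large $\lambda$, we have $\eta\le1/2$, and $\Omega''$ contains $d$ disjoint balls $B(z_a,3t_0\ell)$.

*The traps.* Take a smooth $\psi$ with $0\le\psi\le1$ and $|\psi'|\le2$, equal to $1$ on $[2,2t_0-2]$ and to $0$ outside $[1,2t_0-1]$. Define

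$$\varphi_a(x)=\int_{t}^{\infty}\psi(s)\operatorname{sech}(s-t_0)\,ds,\qquad t=|x-z_a|/\ell .$$

This smooth function is a constant of size at least $1$ on $B(z_a,\ell)$, and it vanishes outside $B(z_a,2t_0\ell)$. Everywhere,

$$\ell|\nabla\varphi_a|+\ell^2|\nabla^2\varphi_a|\le C\operatorname{sech}(t-t_0).\tag{A.10}$$

On the shell $2\le t\le2t_0-2$ we have $\ell|\nabla\varphi_a|=\operatorname{sech}(t-t_0)$. Over a ball of radius $2\tau$, the right side of (A.10) changes by a bounded factor.

Let $x_i$ lie in this shell, and put $g=\nabla\varphi_a(x_i)$. The centered restriction of $\varphi_a$ to $P_i$ is the sum of a vector in $U_{P_i}$ of norm at least $\tau|g|/K$ and a remainder of norm at most $C\tau^2|g|/\ell$. Its relative distance from $U_{P_i}$ is therefore at most $C\delta^2/C_0$, which is below $c_1\delta^2$ when $C_0$ is large.

Apply Lemma 3.6 to these patches and vectors, for all $a$ together. The errors lie in $\Omega''$, and their number is at most $C(t_0\ell/\tau)^d\le Cm_*$. They make $r_i(\varphi_a)=0$ whenever $x_i$ lies in the $a$th shell.

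*The clamps.* Apply Lemma 3.5 with $q=\lceil\delta^{-2}\rceil$ and $s=C\tau$ to a cube $Q\subset\Omega'$, whose side is then of order $1/\lambda$. This adds $dq^d\le Cm_*$ errors. The traps are at distance at least $\eta/2>(\kappa'+1)\tau$ from $\Omega'$, so the lemma applies.

*The energy of the output.* If $x_i$ is outside the $a$th shell, then $\operatorname{sech}(t-t_0)\le Ce^{-t_0}$ at $x_i$. By (3.1) and (A.10),

$$r_i(\varphi_a)\le C(\tau^2\ell^{-2}+\delta^2\tau\ell^{-1})e^{-t_0}\le C\tau^2\lambda^2e^{-t_0}.$$

Thus $\mathcal E(\varphi_a)\le C\lambda^4e^{-2t_0}$. The $\varphi_a$ have disjoint supports, vanish on $\Omega'$, and satisfy $\|\varphi_a\|_n^2\ge c\lambda^{-d}$. It follows that

$$\Big\|b_0+\sum_ab_a\varphi_a\Big\|_n^2\ge c\Big(b_0^2+\lambda^{-d}\sum_ab_a^2\Big).$$

By (2.1), every unit vector $u\in\mathcal R(\widetilde X)$ has

$$\mathcal E(u)\le C\lambda^{d+4}e^{-2t_0}=C\lambda^{-d-2}.$$

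*The collapse.* Since $\tau^dN=\lambda^{-2}$, Lemma 3.5 gives $\int_Q|G|^2\le C\mathcal E(u)$. Lemma 3.2(ii) applies throughout $\Omega'$, so the Poincaré inequality gives

$$\int_{\Omega'}|G-G_{\Omega'}|^2\le C\mathcal E(u).$$

Comparing the two estimates on $Q$ shows that $|Q|\,|G_{\Omega'}|^2\le C\mathcal E(u)$. As $|Q|\asymp\lambda^{-d}$,

$$\int_{\Omega'}|G|^2\le C\lambda^d\mathcal E(u)\le C\lambda^{-2}.$$

Hence (A.9) holds for large $\lambda$, and $\|\cos\Theta\|_2\le C\sqrt\eta\le C\sqrt{(\log\lambda)/\lambda}$. ∎
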